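# Limits of subgroup fairness under balanced error

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Lykouris showed that an online learner can match the best predictor of each of many overlapping groups when performance is the error rate. They also showed that two groups can make this impossible for the *balanced error*, the average of the false positive and false negative rates. We determine how much of the guarantee survives. If the learner knows each group's fraction of positive labels, the minimax regret on $K$ groups is exactly $\frac12-\frac1{2K}$, and we give its value in closed form for every bound on the spread of these fractions. If the learner knows only the sizes of the groups, the minimax regret is $\frac12-K^{-\Theta(K)}$. Thus, without one number per group, the advantage over coin flipping that can be promised to a group with a nearly perfect predictor is smaller than any exponential in $K$. The lower bound uses groups as memory, so that the adversary can profit from the same threat many times. The matching algorithm is efficient and also works with one-sided feedback.

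## 1 Introduction

When positive labels are rare, as in screening for a disease, the error rate says little, because always answering "no" is nearly optimal. A common remedy is to give equal weight to the false positive and false negative rates. The cost of a mistake then depends on the *base rate*, the fraction of positive labels in the population. A person who belongs to two groups with different base rates is weighted differently by each.

Blum and Lykouris [BL20] proposed that a learner should do nearly as well on every group as that group's best predictor. They achieved this for the error rate via sleeping experts. For the balanced error they gave a counterexample with two groups, and observed that a single group poses no problem if examples can be reweighted by the label counts.

This leaves two questions. How large is the unavoidable regret when there are many groups? And how much does it matter that an online learner does not know the label counts?

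Coin flipping has balanced error $\frac12$ on every group, so regret $\frac12$ is trivial. We write a regret guarantee as $(1-\alpha)/2$ and call $\alpha$ its *edge*. A learner with edge $\alpha$ beats coin flipping by $\alpha/2$ on every group that has a perfect predictor. Vanishing regret is edge $1$.

### 1.1 Our contribution

We first settle the case of known base rates. Let $\Delta$ bound the difference between the log-odds of any two of them.

**Informal Theorem** (Theorem 1). *With $K\ge2$ groups and known base rates, the minimax regret is exactly*
$$\frac12\max_{1\le m<K}\ \frac{m}{1+m\coth(\Delta/4m)}.$$
*With no bound on $\Delta$, the optimal edge is exactly $1/K$.*

For instance, if all base rates lie in $[0.1,0.9]$, the minimax regret is $2/9$ for every $K\ge2$. The two-group example of [BL20] is a worst case for this range. For wide ranges, long chains of groups are worse.

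The edge $1/K$ is what one obtains by letting a random group choose a common decision threshold. One might expect an online learner to lose only a little more by estimating the thresholds as it goes. Our main result shows that it loses far more.

**Informal Theorem** (Theorem 2). *If the learner knows the sizes of the groups but not their base rates, its edge is at most $K^{-\Omega(K)}$. This holds even if all groups have the same size and nobody belongs to more than two.*

An adversary can force positive predictions now by threatening what it will do later. A threat that is not carried out uses up no examples, so it can be made again. We store the effect of each threat in the false positive rates of a few groups, and then repeat the threat on top of what was stored. The resulting rate is the true one.

**Informal Theorem** (Theorem 3). *An efficient learner that knows only the sizes of the groups has edge $K^{-O(K)}$.*

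These results concern the limit of large groups. In Theorem 2, the number of predictors and the range of base rates are independent of the group sizes, but they depend very badly on $K$. Theorem 1(c) shows that extreme base rates are necessary for such a separation.

### 1.2 Related work

The closest result is the two-group impossibility of [BL20], which our chain construction extends. Rothblum and Yona [RY21] characterize, under an unambiguity assumption, the losses for which all groups can be satisfied at once. They do not quantify the regret when this fails. Other work on multi-group learning studies the vanishing regret terms and the running time for losses that are averages over examples; see [TH22, DHL24, BDH26, Oko26]. We are not aware of an earlier tight bound for balanced error on overlapping groups.

Objectives built from false positive and false negative rates are known to be difficult on adversarial sequences. Blum et al. [BGLS18] show that combining experts need not preserve equalized odds. For a single population, Bernstein et al. [BMS10] show that the best true positive rate under a false positive constraint is unattainable, and Kotłowski et al. [KWS+24] prove a constant lower bound on the regret for another non-decomposable metric. Our subject is the dependence on the number of groups.

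We use two known ideas. The first is that balanced error is minimized by thresholding the label probability at the base rate [MNAC13]. The second is that a learner may treat its own forecasts as label probabilities if they pass suitable tests. Lemma 1 is an instance of this technique, which comes from defensive forecasting and forecast hedging [VTS05, FH21] and their multi-group uses [GJN+22, GHK+23].

## 2 Basic model

**Online learning with groups.** There are $K$ groups. Each group $g$ has a finite set $\mathcal F(g)$ of experts, and $N=\sum_g|\mathcal F(g)|$. An instance is a sequence of examples fixed in advance, and we write $t\in g$ if example $t$ belongs to $g$. In round $t$, the learner sees the groups of the example and the predictions $f_t\in\{0,1\}$ of their experts. It chooses a probability $\phi_t$ of predicting $1$, and then sees the label $y_t\in\{0,1\}$.

The learner may output either label. In the language of [BL20], it may always follow one of the two constant rules. It knows the size $T(g)$ of each group, but not the future memberships.

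**Balanced error.** Write $\langle z\rangle_g=\frac1{T(g)}\sum_{t\in g}z_t$. The base rate of $g$ is $\pi_g=\langle y\rangle_g\in(0,1)$. The balanced error $\mathrm{err}_g=(\mathrm{FPR}_g+\mathrm{FNR}_g)/2$ satisfies
$$1-2\,\mathrm{err}_g(\phi)=\frac{\langle\phi\,(y-\pi_g)\rangle_g}{\pi_g(1-\pi_g)}.\tag{1}$$
We set $\mathrm{Regret}(g)=\mathbb E[\mathrm{err}_g(\phi)]-\min_{f\in\mathcal F(g)}\mathrm{err}_g(f)$.

**Definition 1.** A learner has *edge* $\alpha$ if $\limsup\max_g\mathrm{Regret}(g)\le(1-\alpha)/2$ along every sequence of $K$-group instances in which $N$ is bounded, the base rates are bounded away from $0$ and $1$, and $\min_gT(g)\to\infty$.

**Acting on forecasts.** A *policy* receives the groups of example $t$ and a forecast $\eta_t\in[0,1]$. It computes $\phi_t$ from the memberships and forecasts so far. Define
$$\Gamma_g(\pi)=\big\langle(\eta-\pi)^+-\phi\,(\eta-\pi)\big\rangle_g .$$
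The policy is *$r$-safe* for $(g,\pi)$ if, for all memberships and forecasts,
$$\Gamma_g(\pi)\le r\,\pi(1-\pi)+2\,|\pi-\langle\eta\rangle_g|.$$

**Lemma 1.** *Let $D=N+2K$ and suppose every $T(g)\ge\ln D$. Every policy can be turned into a learner such that, whenever the policy is $r$-safe for $(g,\pi_g)$,*
$$\mathrm{Regret}(g)\le\frac r2+\frac{9}{2\pi_g(1-\pi_g)}\sqrt{\frac{\ln D}{T(g)}}.$$

The proof is in Appendix A. It also shows that the last term can be made to vanish in the pay-for-feedback and apple tasting models of [BL20]. All our theorems therefore hold in those models too.

## 3 The exact price of overlap with known base rates

Let $\operatorname{logit}\pi=\ln\frac\pi{1-\pi}$ and
$$r(K,\Delta)=\max_{1\le m<K}\frac{m}{1+m\coth(\Delta/4m)},$$
where $m$ is an integer and $\Delta/4m$ means $\Delta/(4m)$. The terms tend to $0$ as $m\to\infty$. Hence $r(\infty,\Delta)$ is defined, and equals $r(K,\Delta)$ for all large $K$.

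**Theorem 1.** *Let $K\ge2$, and consider instances in which every $\operatorname{logit}\pi_g$ lies in an interval $I$ of length $\Delta\in(0,\infty)$.*

*(a) No learner has edge above $1-r(K,\Delta)$, even if it knows the base rates and each group has one expert.*

*(b) Some learner that knows the base rates has edge $1-r(K,\Delta)$.*

*(c) Some learner that knows $I$ but not the base rates has edge $1-r(\infty,\Delta)$.*

*Consequently, for known and unrestricted base rates, the optimal edge is $1/K$.*

*Proof.* Let $\psi(u)=\frac12\coth(u/2)$ for $u>0$, and let $\psi(\infty)=\frac12$. This function is convex and decreasing. Since $\coth(u/2)=(e^u+1)/(e^u-1)$, for $\eta\ne\pi$ we have
$$|\eta-\pi|\;\psi\big(|\operatorname{logit}\eta-\operatorname{logit}\pi|\big)=\tfrac12\big(\eta(1-\pi)+\pi(1-\eta)\big).\tag{2}$$

*Lower bound.* Fix $m<K$. Choose $\theta$ and $u>0$ with $e^\theta$ and $e^u$ rational and $[\theta,\theta+2mu]\subseteq I$. Create cells $C_0,\dots,C_{m+1}$. Cell $C_0$ is all negative and $C_{m+1}$ is all positive. For $1\le j\le m$, the fraction $\eta_j$ of positives in $C_j$ has log-odds $\theta+(2j-1)u$.

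For $0\le i\le m$, let $g_i=C_i\cup C_{i+1}$. Choose the cell sizes one after another so that the base rate of $g_i$ has log-odds $\theta+2iu$. This is possible because that value lies strictly between the log-odds of the two cells. All ratios are rational, so the instance can be scaled to arbitrarily large integer sizes. The expert of $g_i$ predicts $1$ exactly on $C_{i+1}$. Any remaining groups are copies of $g_0$.

Present the cells in turn, each in uniformly random order. When $k$ examples of $C_j$ remain, their fraction of positives has mean $\eta_j$ and variance at most $1/(4k)$. Hence
$$\Big|\mathbb E\sum_{t\in C_j}\phi_t(y_t-\eta_j)\Big|\le\sqrt{|C_j|}.$$
Let $\lambda_j$ be the expected average of $\phi_t$ on $C_j$, and let $A_i$ be the value of (1) for the expert of $g_i$. Then
$$2\,\mathbb E\,\mathrm{Regret}(g_i)=A_i(1-\lambda_{i+1}+\lambda_i)+o(1).$$

Averaging (2) over $g_i$ shows that $1/A_i$ is the sum of $\psi$ over the two log-odds distances from the group to its cells. Thus $\sum_i1/A_i=1+2m\psi(u)$. Also $\sum_i(1-\lambda_{i+1}+\lambda_i)\ge m$. So some group has expected regret at least
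$$\frac12\cdot\frac{m}{1+2m\psi(u)}-o(1).$$
Letting $u\to\Delta/(2m)$ proves (a).

*Upper bounds.* For (b), let $\Theta$ be the set of the groups' log-odds and let $r=r(K,\Delta)$. For (c), let $\Theta=I$ and $r=r(\infty,\Delta)$.

A *link* is a triple $-\infty\le a<\theta<b\le\infty$ with $\theta\in\Theta$. Its weight is $1-r\psi(\theta-a)-r\psi(b-\theta)$. A *chain* is a finite sequence of links with $b_i\le a_{i+1}$.

Every chain has total weight at most $1$. This is clear for one link, so consider $m+1\ge2$ links. Their midpoints $\theta_i$ are distinct, so $m<K$ in case (b). The two outermost values of $\psi$ are each at least $\frac12$. The other $2m$ arguments of $\psi$ sum to at most $\Delta$. By convexity and monotonicity, the total weight is at most
$$m+1-r\big(1+m\coth(\Delta/4m)\big)\le1.$$

Let $\Phi(x)\in[0,1]$ be the supremum of the weights of chains that end at or before $x$, including the empty chain. The policy plays $\phi_t=\Phi(\operatorname{logit}\eta_t)$.

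Fix $\pi$ with $\theta=\operatorname{logit}\pi\in\Theta$. Appending a link to a chain shows that, for all $a<\theta<b$,
$$1-\Phi(b)-r\psi(b-\theta)\le r\psi(\theta-a)-\Phi(a).$$
Choose $z$ between the supremum of the left side and the infimum of the right side. Taking $b=\infty$ and $a=-\infty$ gives $|z|\le r/2$. Multiply the appropriate inequality by $|\eta-\pi|$ and use (2). For every $\eta$, this yields
$$(\eta-\pi)^+-\Phi(\operatorname{logit}\eta)(\eta-\pi)\le\tfrac r2\big(\eta(1-\pi)+\pi(1-\eta)\big)+z(\eta-\pi).$$
The right side is affine in $\eta$, has slope at most $1$ in absolute value, and equals $r\pi(1-\pi)$ at $\eta=\pi$. Averaging over a group shows that the policy is $r$-safe, and Lemma 1 gives (b) and (c).

Finally, $r(K,\Delta)$ increases to $1-1/K$ as $\Delta\to\infty$. ∎

**Discussion.** The same value holds in the batch setting with a known distribution. For the lower bound, let the only feature be the cell. For the upper bound, apply the policy to the true label probabilities.

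The function $z\mapsto z+\coth(\Delta z/4)$ is convex, and its value at $\frac12$ minus its value at $1$ is $1/\sinh(\Delta/4)-\frac12$. So $m=1$ is optimal whenever the odds ratio $R=e^\Delta$ is at most $(2+\sqrt5)^4\approx322$. In this range, the minimax regret is $(1-R^{-1/2})/4$ for every $K\ge2$. The example of [BL20] is the case $m=1$, $R=81$. At the other extreme, optimizing over $m$ gives $1-r(\infty,\Delta)=(2+o(1))\ln\Delta/\Delta$ as $\Delta\to\infty$.

## 4 Impossibility results with unknown base rates

**Theorem 2.** *There is a constant $b>0$ such that, for all large $K$, no learner has edge above $K^{-bK}$. This holds even if all groups have equal size, each example lies in at most two groups, and the guarantee is required only for groups whose best expert has balanced error below an arbitrarily small positive constant.*

The proof has three steps. We reduce learning to a deterministic game, describe the adversary's moves as operations on registers, and use these operations to amplify the edge until it would force a probability above $1$.

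### 4.1 A game on blocks

Fix $n\ge2$. A *block* is a set of one or two groups together with a real *rank*. A *history* is a sequence of blocks with distinct ranks in which each group has at most $n$ blocks. A group is *full* if it has exactly $n$.

A *level function* assigns a number $\lambda(x)\in[0,1]$ to each block $x$ of each history, depending only on the history up to and including $x$. It has *gap* $c$ if, whenever $g$ is full and $x$ is its block of highest rank,
$$\lambda(x)\ge c+\frac1n\sum_{y\in g}\lambda(y).\tag{3}$$

**Lemma 2.** *If a learner has edge $\alpha>c>0$, then for all large $n$ there is a level function with gap $c$.*

*Proof.* Choose $n$ and $\beta\in(0,\frac12)$ with $1/n+3\beta<\alpha-c$. A history has at most $Kn$ blocks. We encode ranks by integers as they arrive. A new block receives the midpoint of the codes of its two neighbors in rank among the earlier blocks, with $0$ and $2^{Kn}$ standing for missing neighbors. The $i$-th code is a multiple of $2^{Kn-i}$, so the codes are distinct integers ordered like the ranks.

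Replace a block $y$ with code $j$ by $L$ examples that belong to its groups. Their labels are independent and equal $1$ with probability $\eta_y=\beta^{2^{Kn}-j}$. Announce the size $nL$ for every group. Give each group $n$ experts, the $i$-th of which predicts $1$ exactly on the group's $i$-th block. Let $\lambda(y)$ be the expected average of $\phi_t$ on block $y$. This is a level function.

Suppose that $g$ is full and $x$ is its highest block. Fill the other groups arbitrarily, and put
$$P_y=\frac{\eta_y}{\sum_{y'\in g}\eta_{y'}},\qquad Q_y=\frac{1-\eta_y}{\sum_{y'\in g}(1-\eta_{y'})}.$$
Then $P_x\ge1-\beta$, $Q_x\le1/n$, and $Q_y\ge(1-\beta)/n$ for all $y\in g$.

As $L\to\infty$, the label counts concentrate. Each prediction is independent of the current label. So the learner's expected value of (1) is
$$\sum_{y\in g}\lambda(y)(P_y-Q_y)+o(1)\le\lambda(x)-\frac1n\sum_{y\in g}\lambda(y)+2\beta+o(1).$$
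For the expert that selects $x$, the value of (1) converges in probability to $P_x-Q_x\ge1-\beta-1/n$. Edge $\alpha$ means that the learner's value is at least the expert's minus $1-\alpha+o(1)$. This gives (3) for large $L$. There are finitely many encoded histories, so one $L$ works for all of them. ∎

### 4.2 Storing levels in registers

A *register* is a pair of groups. It is in state $(u,a)$ if each of its two groups has exactly $un$ blocks, whose levels sum to at least $una$. We call $u$ its *load* and $a$ its *value*. Loads are dyadic rationals in $[0,1)$. A register of load $0$ is *empty*. It is written $\circ$ and may be given any value.

A *configuration* $\sigma$ is a finite multiset of states. We write $+$ for the union of multisets and $\circ^k$ for $k$ empty registers. A history *realizes* $\sigma$ on a set $S$ of groups if $S$ is partitioned into registers in these states.

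The statement $\sigma\vdash_\mu s$ is meant to say that the adversary can use $\sigma$ to force level $s$ on the last $\mu$ fraction of any other group. We omit $\mu$ when it is $1$. Formally, for fixed $c>0$, $\vdash$ is the smallest relation closed under four rules.

- **Start.** $\emptyset\vdash0$.
- **Forget.** If $\sigma\vdash_\mu s$, then $\sigma+\tau\vdash_{\mu'}s'$ for all $\tau$, $\mu'\le\mu$ and $s'\le s$.
- **Read.** If $\sigma\vdash_{1-u}s$ and $a\ge s$, then $\sigma+(u,a)\vdash_{\min\{1,\,2(1-u)\}}c+ua+(1-u)s$.
- **Write.** If $\sigma\vdash s$ and $\sigma+\tau+Z'\vdash v$, then $\sigma+\tau+Z\vdash v$ in each of two cases:
  - $Z=\circ$ and $Z'=(u,s)$, for any load $u$;
  - $Z=(u,a)$ and $Z'=(4u,\frac{a+s}2)$, where $0<u\le\frac18$ and $a\le s$.

We use Write in the forward direction: having derived $\sigma\vdash s$, we change a register outside $\sigma$ from $Z$ to $Z'$ and continue. The rule leaves $\sigma$ unchanged, because $\sigma$ serves only as a threat.

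**Lemma 3.** *Suppose $\sigma\vdash_\mu s$, and $un$ is an integer for every load $u$ in the derivation. Fix a level function with gap $c$. Let a history realize $\sigma$ on $S$, let $g\notin S$ lack at most $\mu n$ blocks, and let $\rho$ exceed the rank of every block that meets $S$. Then the history can be extended by blocks of rank below $\rho$ so that $g$ is full and all its new blocks have level at least $s$.*

*Proof.* We use induction on the derivation. Start and Forget are immediate. In the other two cases, let $\{z,z'\}$ be the register being read or written. The blocks that we append have increasing ranks, below $\rho$ and above those of all blocks meeting $S$.

Suppose we have just appended a block $x$ to $z$. Apply the inductive hypothesis for the first premise to the group $z$, with the rank of $x$ in place of $\rho$. It gives an extension that fills $z$ with blocks of lower rank and level at least $s$. We do not keep this extension, but (3) holds in it. Therefore
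$$\lambda(x)-s\ge c+\frac1n\sum_{y\in z\text{ so far}}(\lambda(y)-s),\tag{4}$$
where the sum includes $x$. The same holds for a block appended to $z'$.

*Read.* Append blocks $\{z,g\}$ until $z$ or $g$ is full, and then blocks $\{z',g\}$ until $g$ is full. There is room for $2(1-u)n$ such blocks. If the earlier new blocks have level at least $s$, then (4) gives
$$(1-\tfrac1n)(\lambda(x)-s)\ge c+u(a-s)\ge0.$$
So, by induction, every new block has level at least $s+c+u(a-s)$.

*Write.* Append blocks $\{z,z'\}$ until the new load is reached. Let $D_j=\frac1n\sum_{y\in z}(s-\lambda(y))$ after $j$ new blocks. By (4), $D_j\le D_{j-1}+D_j/n$, and hence $D_j\le(1-\frac1n)^{-j}D_0$.

If the register was empty, then $D_j\le0$, so its average level is at least $s$. Otherwise, we add $j=3un\le n/2$ blocks, and $D_j\le2u(s-a)$. The average level at load $4u$ is then at least $(a+s)/2$. The same argument applies to $z'$, so the register is now in state $Z'$. The inductive hypothesis for the second premise finishes the proof. ∎

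### 4.3 Reusing threats

A configuration $Y$ *lifts by $d$ up to $\ell$* if, for all $\sigma$ and $s$,
$$\sigma\vdash s\quad\Longrightarrow\quad\sigma+Y\vdash\min\{\ell,s+d\}.$$
By Read, an empty register lifts by $c$ up to every $\ell$.

An integer $k$ is a *$W$-amplifier* if, whenever $Y$ lifts by $d>0$ up to $\ell$, the configuration $Y+\circ^k$ lifts by $Wd$ up to $\ell$. Trivially, $0$ is a $1$-amplifier. A single reuse already gives exponential growth.

**Lemma 4.** *If $k$ is a $W$-amplifier, then $k+1$ is a $\frac32W$-amplifier.*

*Proof.* Let $\sigma\vdash s$. Then $\sigma+Y+\circ^k\vdash\min\{\ell,s+Wd\}$, and we are done if the minimum is $\ell$. Otherwise, write $Z=(\frac12,s+Wd)$ into the extra register. Read gives $\sigma+Z\vdash s+Wd/2$. Now apply $Y+\circ^k$ a second time. ∎

To go faster, we overwrite registers. Each overwrite quadruples the load, so we start from a load of about $W^{-1/4}$. Such a register has little direct effect, but an amplifier can recover its value. Two registers can then run a loop of length $\Theta(\log W)$, and these loops can be nested.

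**Lemma 5.** *Let $w\ge16$ and $q=\lfloor w/8\rfloor$. If $k$ is a $2^w$-amplifier, then some $k'=k+O(w/\log w)$ is a $2^{w+4q}$-amplifier.*

*Proof.* Put $W=2^w$. Let $Y$ lift by $d$ up to $\ell$, and let $\sigma\vdash s_0$. The case $s_0\ge\ell$ is trivial. Lowering $\ell$ preserves lifting, so we may assume that $0\le\ell-s_0\le2^{4q}Wd$, and our goal is to derive $\ell$.

Set $\varepsilon=Wd/4$ and $u_0=2^{-2q-1}$. Let $m=O(\sqrt w)$ be the least positive integer with $m(m+1)/2\ge4q+2$. Since $w\ge8q$ and $q\ge2$,
$$Wu_0\varepsilon\ge\ell-s_0\qquad\text{and}\qquad2^{-m(m+1)/2}(\ell-s_0)\le\varepsilon.\tag{5}$$
Let $\Sigma_j=\sigma+Y+\circ^{k+m+2j}$ and $G_j=2\varepsilon(2q/3)^j$. We prove by induction on $j$ that
$$\Sigma_j+Z\vdash\min\{\ell,a+G_j\}\quad\text{for every }Z=(u,a)\text{ with }u_0\le u\le\tfrac12,\ a\le\ell.\tag{6}$$

*Base case.* We recover the value of $Z$, copy it to registers that can be read without the amplifier, and then use the amplifier again.

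By Read, $Z$ lifts by $u_0\varepsilon$ up to $a-\varepsilon$. Put $b=\max\{s_0,a-\varepsilon\}\le\ell$. The amplifier and (5) give $\sigma+Z+\circ^k\vdash b$. Use this to write
$$P=\{(1-2^{-i},b):1\le i\le m\}$$
into the other $m$ empty registers.

Starting from $\sigma\vdash_{2^{-m}}s_0$, read these registers in the order $i=m,\dots,1$, discarding the term $c$ each time. Reading register $i$ raises $\mu$ from $2^{-i}$ to $2^{-i+1}$ and multiplies the distance to $b$ by $2^{-i}$. By (5), $\sigma+P\vdash b-\varepsilon$, and so $\sigma+P\vdash a-2\varepsilon$.

This last statement involves neither $Y$ nor $\circ^k$. Together they lift by $4\varepsilon$ up to $\ell$, which proves (6) for $j=0$.

*Inductive step.* Write $G=G_j$ and $a_i=a+iG/3$. Whenever an application of (6) returns $\ell$ we are done, so assume that this never happens.

Applying (6) to $Z$ gives $a+G$. Use it to write $(u_0,a_0)$ and $(u_0,a_1)$ into the two new registers. Now suppose that these registers hold the values $a_{i-1}$ and $a_i$. Applying (6) to the latter gives $a_i+G$, without involving the former. We can therefore overwrite the former, and its value becomes
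$$\tfrac12(a_{i-1}+a_i+G)=a_{i+1}<\ell.$$
Each register can be overwritten $q$ times, since $4^qu_0=\frac12$. Alternating between them, we reach the value $a_{2q+1}$. One more application of (6) gives $a_{2q+1}+G\ge a+G_{j+1}$.

*Conclusion.* Choose $j=O(w/\log w)$ with $(2q/3)^j\ge2^{4q+1}$, so that $G_j\ge\ell-s_0$. Use $\sigma$ to write $(u_0,s_0)$ into one more empty register, and apply (6) to obtain $\ell$. We have used $k+m+2j+1$ empty registers. ∎

*Proof of Theorem 2.* By Lemma 4, some constant $k_0$ is a $2^{16}$-amplifier. Iterating Lemma 5 gives $2^{w_i}$-amplifiers $k_i$ with $\frac54\le w_{i+1}/w_i\le\frac32$ and $k_{i+1}-k_i=O(w_i/\log w_i)$. The $w_i$ grow geometrically, so $k_i=O(w_i/\log w_i)$. Take the largest $i$ with $2k_i+3\le K$. Then $w_i=\Omega(K\log K)$.

Suppose a learner has edge $\alpha>c>0$. Amplifying one empty register gives $\circ^{k_i+1}\vdash2^{w_i}c$. The derivation is finite, so Lemmas 2 and 3 both apply when $n$ is a large power of two. Starting from the empty history, we can fill one further group with blocks of level at least $2^{w_i}c$. Levels are at most $1$, so $c\le2^{-w_i}$. Since $c<\alpha$ was arbitrary, $\alpha\le2^{-w_i}$.

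The instances in Lemma 2 have equal group sizes and at most two groups per example. The lemma uses the learner's guarantee only against experts of balanced error at most $(\beta+1/n)/2+o(1)$, which can be made arbitrarily small. ∎

## 5 A matching algorithm

Since threats can be reused, it is not obvious that any positive edge is possible. We show that Theorem 2 is tight up to the constant in the exponent.

**The policy.** Set
$$\varepsilon=(2K)^{-12K},\qquad M=K/\varepsilon^2,\qquad B=2+K\ln(1+1/\varepsilon),\qquad c=B^{-(K+1)}.$$
Let $w_{g,t}=(1-\eta_t)/T(g)$ if $t\in g$, and $w_{g,t}=0$ otherwise. For each group, maintain
$$p_g(t)=\sum_{s\le t,\ s\in g}\frac{\eta_s}{T(g)},\qquad n_g(t)=\sum_{s\le t}w_{g,s},\qquad a_g(t)=\frac{\sum_{s\le t}w_{g,s}\lambda_s}{\varepsilon+n_g(t)}.$$
Thus $a_g$ is a smoothed false positive rate. Let $R_t$ be the set of all groups $g$ with $\eta_t>Mp_g(t)$, whether or not they contain example $t$. Define
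$$\lambda_t=cB^{|R_t|}+\max_{g\in R_t}a_g(t-1),$$
where the empty maximum is $0$. Compute $\lambda'_t$ in the same way from the forecasts $1-\eta_t$. The policy plays $\phi_t=H_t/(3M)$, where
$$H_t=\begin{cases}\lambda_t/3&\text{if }\eta_t<\frac12,\\ 1/2&\text{if }\eta_t=\frac12,\\ 1-\lambda'_t/3&\text{if }\eta_t>\frac12.\end{cases}$$

**Theorem 3.** *The learner obtained from this policy by Lemma 1 has edge $\varepsilon^3/(3K)=K^{-O(K)}$. On $T$ examples, it uses $\mathrm{poly}(K,N,\log T)$ arithmetic operations per round.*

*Proof sketch.* Appendix B proves the theorem in three steps.

1. A smoothed average moves by a total weight of at most $\ln(1+1/\varepsilon)$. This limits how often the adversary can overwrite it, and keeps $\lambda_t\le1$.
2. After a round that matters to a group's positives, almost all of the group's rounds have a smaller set $R_t$. So $\lambda$ in that round exceeds the group's final false positive rate under $\lambda$.
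3. If the forecasts separate a group nearly perfectly, almost all of its positives are in such rounds or have $\eta_t\ge\frac12$. Dividing by $3M$ handles the other groups, whose benchmarks are weaker. ∎

## 6 Conclusions

Under balanced error, the best achievable form of the subgroup guarantee of [BL20] depends sharply on what is known about the base rates. Known base rates give edge exactly $1/K$. A known range gives an edge that does not decay with $K$. With neither, the edge is $K^{-\Theta(K)}$.

Several questions remain. We have not determined the constant in this exponent. We do not know the optimal edge when only the range is known and $K$ is too small for Theorem 1(c) to be tight. Finally, our lower bound relies on future memberships being hidden, and it would be interesting to know whether announcing the sizes of all intersections restores an edge of order $1/K$.

## A Proof of Lemma 1

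Let $\phi_t(\eta)$ be the policy's output in round $t$ if the current forecast is $\eta$. Give each group $g$ the tests $v_t(\eta)=f_t-\phi_t(\eta)$ for $f\in\mathcal F(g)$, and the two constant tests $\pm1$. There are $D$ tests, all with values in $[-1,1]$. For a test $i$ of group $g$, let $n_i(t)$ count the rounds of $g$ up to time $t$, and put
$$\kappa_i=\sqrt{\ln D/T(g)}\le1,\qquad S_i(t)=\sum_{s\le t,\ s\in g}v_{i,s}(\eta_s)(y_s-\eta_s).$$
We use the potential $\Psi_t=\sum_i\exp\big(\kappa_iS_i(t)-2\kappa_i^2n_i(t)\big)$.

In round $t$, restrict attention to the tests of groups that contain $t$. Define
$$\omega_i=\exp\big(\kappa_iS_i(t-1)-2\kappa_i^2n_i(t)\big),\qquad Q(\eta)=\sum_i\omega_i\kappa_iv_{i,t}(\eta).$$
If $Q(0)\le0$, forecast $0$. Otherwise, if $Q(1)\ge0$, forecast $1$. In the remaining case, take a uniform grid on $[0,1]$ of spacing at most $\zeta=\min_i\kappa_i$. Binary search finds adjacent points $\eta<\eta'$ with $Q(\eta)>0\ge Q(\eta')$. Randomize between them so that $\mathbb E\,Q(\eta_t)=0$. The learner plays $\phi_t(\eta_t)$.

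In all three cases, and for either label,
$$\mathbb E[Q(\eta_t)(y_t-\eta_t)]\le\zeta\sum_i\omega_i\kappa_i\le\sum_i\omega_i\kappa_i^2.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, the updated terms of the potential have expected sum at most $\sum_i\omega_i(1+2\kappa_i^2)\le\sum_i\omega_ie^{2\kappa_i^2}$, which is their previous sum. Hence $\mathbb E\Psi_T\le D$. By Jensen's inequality, the maximum $S^*$ of $S_i(T)$ over the tests of $g$ satisfies $\mathbb ES^*\le3\sqrt{T(g)\ln D}$.

Write $\pi=\pi_g$. By (1) and safety, every $f\in\mathcal F(g)$ satisfies
$$\begin{aligned}2\pi(1-\pi)\big(\mathrm{err}_g(\phi)-\mathrm{err}_g(f)\big)&=\langle(f-\phi)(y-\pi)\rangle_g\\&\le\Gamma_g(\pi)+\langle(f-\phi)(y-\eta)\rangle_g\\&\le r\pi(1-\pi)+3S^*/T(g).\end{aligned}$$
Taking expectations proves the lemma. ∎

**One-sided feedback.** Request each label independently with probability $\xi=(\min_gT(g))^{-1/4}$, and count a request as a mistake. This adds at most $\xi$ to the expected balanced error. Run the forecaster on the sums $\hat S_i$ over requested rounds only. The potential argument is unchanged and bounds $\hat S_i$. For each test of $g$, the difference $\xi S_i-\hat S_i$ is a martingale with $T(g)$ increments in $[-1,1]$. The expected maximum of these differences is at most $\sqrt{2T(g)\ln D}$. So the last term in Lemma 1 grows by a factor of at most $2/\xi$, and it still vanishes.

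## B Proof of Theorem 3

We have $B\le15K^3$, so $11B^{K+1}\le11(225K^6)^K\le1/\varepsilon$. Thus $11\varepsilon\le c\le\frac14$.

**Step 1: the levels are bounded.** Put $\omega_{g,t}=w_{g,t}/(\varepsilon+n_g(t))$. Then
$$a_g(t)=(1-\omega_{g,t})\,a_g(t-1)+\omega_{g,t}\lambda_t,\qquad\sum_{g,t}\omega_{g,t}\le K\ln(1+1/\varepsilon)=B-2.\tag{7}$$
The level $\lambda_t$ exceeds $\max_ga_g(t-1)$ by at most $cB^K$. So this maximum grows by at most $cB^K\sum_g\omega_{g,t}$ in round $t$. It follows that every $a_g(t)$ and $\lambda_t$ lies in $[0,cB^K(B-1)]\subseteq[0,1]$. The same holds for $\lambda'_t$.

Now fix a group $g$ and put $\pi=\langle\eta\rangle_g$. Assume for the moment that $0<\pi\le\frac12$. For $t\in g$, let
$$P_t=\frac{\eta_t}{\pi T(g)},\qquad Q_t=\frac{1-\eta_t}{(1-\pi)T(g)}.$$
Both are probability distributions on the rounds of $g$. Let $\bar\lambda=\sum_tQ_t\lambda_t$.

**Step 2: important rounds are above average.** We claim that
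$$x\in g,\quad g\in R_x,\quad p_g(x)\ge\varepsilon\pi\qquad\Longrightarrow\qquad\lambda_x\ge\bar\lambda+c-5\varepsilon.\tag{8}$$
Put $p=p_g(x)$, $A=cB^{|R_x|-1}\ge c$ and $m_0=\max_{h\in R_x}a_h(x-1)$. Then $\lambda_x=m_0+AB$. Call a round $t$ *heavy* if $\eta_t>Mp$, and *light* otherwise. Round $x$ is heavy.

For $t\ge x$, let $U_t=\{h:p_h(t)<p\}$. These sets shrink with $t$, and $U_x\subseteq R_x\setminus\{g\}$. If $t>x$ is light, then $R_t\subseteq U_t$.

For $t\ge x-1$, let $m(t)$ be the maximum of $m_0$ and of all $a_h(s)$ with $x\le s\le t$ and $h\in U_s$. Then $a_h(t-1)\le m(t-1)$ whenever $t\ge x$ and $h\in U_t$. We bound the growth of $m$ using (7).

- In a light round, $\lambda_t\le m(t-1)+A$. So $m$ grows by at most $A\sum_h\omega_{h,t}$. The total over all light rounds is at most $A(B-2)$.
- In a heavy round, $\lambda_t\le1$. So $m$ grows by at most $\sum_{h\in U_t}w_{h,t}/\varepsilon$. Each heavy round of $h$ adds more than $Mp/T(h)$ to $p_h$. Hence at most $T(h)/M$ heavy rounds $t\in h$ have $h\in U_t$. The total over all heavy rounds is at most $K/(M\varepsilon)=\varepsilon$.

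Every light round after $x$ therefore has
$$\lambda_t\le m_0+A(B-1)+\varepsilon\le v,\qquad\text{where }v=\lambda_x-c+\varepsilon\ge m_0.$$
Now split $(1-\pi)\bar\lambda=\sum_tw_{g,t}\lambda_t$ into three parts. The rounds before $x$ contribute $(\varepsilon+n_g(x-1))\,a_g(x-1)\le n_g(x-1)\,v+\varepsilon$. The later light rounds contribute at most $v$ times their weight. The remaining rounds are heavy, and their weight in $g$ is at most $\pi/(Mp)\le\varepsilon$. So $(1-\pi)\bar\lambda\le(1-\pi)v+2\varepsilon$. Since $\pi\le\frac12$, this proves (8).

**Step 3: the policy is safe.** Let $\delta=\sum_t\min\{P_t,Q_t\}$. Rounds with $\eta_t\ge\frac12$ have $Q_t\le P_t$, so their $Q$-mass is at most $\delta$. Hence
$$\sum_tQ_tH_t\le\bar\lambda/3+\delta.$$

Call a round of $g$ *good* if it has $\eta_t\ge\frac12$ or satisfies the hypotheses of (8). Every good round has $H_t\ge(\bar\lambda+c-5\varepsilon)/3$. If $\eta_t\ge\frac12$, this holds because $H_t\ge\frac12$, and otherwise it follows from (8).

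The other rounds are of two kinds. Those with $p_g(t)<\varepsilon\pi$ have total $P$-mass at most $\varepsilon$. Those with $g\notin R_t$ and $\eta_t<\frac12$ have $P_t\le M/T(g)\le2MQ_t$, so their total $P$-mass is at most $2M\delta$. Combining these bounds with $c\ge11\varepsilon$ gives
$$\sum_t(P_t-Q_t)H_t\ge\frac{c-5\varepsilon}3-\varepsilon-(2M+1)\delta\ge\varepsilon-3M\delta.\tag{9}$$

Replacing $\eta$ by $1-\eta$ exchanges $P$ with $Q$ and $H$ with $1-H$. Both ends of (9) are unchanged, so (9) also holds for $\frac12<\pi<1$. Since $\phi=H/(3M)$, we obtain
$$\frac{\Gamma_g(\pi)}{\pi(1-\pi)}=\sum_t(P_t-Q_t)^+-\sum_t(P_t-Q_t)\phi_t\le(1-\delta)-\frac{\varepsilon}{3M}+\delta=1-\frac{\varepsilon^3}{3K}.$$

If $\pi\in\{0,1\}$, then $\Gamma_g(\pi)=0$. Both $\Gamma_g$ and $z\mapsto z(1-z)$ are $1$-Lipschitz on $[0,1]$. The policy is therefore $\big(1-\varepsilon^3/(3K)\big)$-safe for every group and every base rate, and Lemma 1 gives the claimed edge. Each round requires $O(\log T)$ evaluations of the policy and the tests, which gives the running time. ∎
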